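\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{prop}[theorem]{Proposition}

\newcommand{\rk}{{\rm rk}}
\newcommand{\Tr}{{\rm Tr}}
\newcommand{\Av}{{\rm Av}}
\newcommand{\Sym}{{\rm Sym}}
\newcommand{\End}{{\rm End}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ka}{\kappa}
\newcommand{\ot}{\otimes}
\newcommand{\kr}{\boxtimes}
\newcommand{\ov}{\overline}
\newcommand{\bbQ}{{\mathbb Q}}
\newcommand{\bbR}{{\mathbb R}}
\newcommand{\bbC}{{\mathbb C}}
\newcommand{\bbF}{{\mathbb F}}
\newcommand{\eoproof}{\hfill $\square$ \vspace{1.5ex}}

\begin{document}

\title{Transitive matrix multiplication algorithms\\
attain the exponent $\omega$}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A matrix multiplication algorithm is called transitive if its
products form one orbit of a group of symmetries. We prove that,
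over any field, the shortest transitive algorithm for $n\times n$
matrices has length $n^{\omega+o(1)}$, where $\omega$ is the
exponent of matrix multiplication over that field. In
characteristic zero more is true: for every $\eps>0$ and infinitely
many $n$, the matrix multiplication tensor is the sum of one orbit
under conjugation by an irreducible matrix group of order at most
$n^{\omega+\eps}$. Over the real numbers this orbit can be built
from a single matrix, on the pattern of the Strassen algorithm. Thus
nothing is lost in the exponent if only algorithms with one orbit
are considered. No new bound for $\omega$ is claimed.
\end{abstract}

\section{Introduction}
\label{sec:intro}

This work concerns the question whether the best algorithms of
matrix multiplication can be found among the symmetric ones.

Burichenko \cite{Bur14,Bur15} defined the automorphism group of an
algorithm, and computed it for the algorithms of Strassen, Hopcroft
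and Laderman. Guided by the examples of extremal codes, lattices and
graphs, he proposed to search for new algorithms by prescribing
their symmetry. Such a search is legitimate only if symmetry does
not cost too many multiplications. We show that asymptotically it
costs nothing, even if we demand that any product of the algorithm
can be taken to any other by an automorphism.

\subsection{Definition of a transitive algorithm}
\label{subs:def}

Let $K$ be a field, $M_n=M_n(K)$ the space of $n\times n$ matrices,
and $[n]=\{1,\ldots,n\}$. Identity matrices of all sizes are denoted
by $1$. The tensor of matrix multiplication is
$$ t_n=\langle n,n,n\rangle=\sum_{i,j,k\in[n]}e_{ij}\ot e_{jk}\ot
e_{ki}\ \in M_n\ot M_n\ot M_n\,. $$
An {\em algorithm of length $r$} for $t_n$ is a set of $r$ nonzero
decomposable tensors $a\ot b\ot c$ with sum $t_n$. The least length
is $\rk(t_n)$. The {\em exponent} $\omega$ depends only on the
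characteristic of $K$, and satisfies $2\leq\omega<3$ and
\begin{equation} \label{f:omega}
n^\omega\leq\rk(t_n)\leq n^{\omega+o(1)};
\end{equation}
see \cite{BCS}, Chapter 15.

For $A,B,C\in GL_n(K)$ the transformation
$$ T(A,B,C):\ x\ot y\ot z\mapsto AxB^{-1}\ot ByC^{-1}\ot CzA^{-1} $$
fixes $t_n$. These transformations form the small isotropy group
$\Gamma^0(t_n)\cong PGL_n(K)^3$ (\cite{Bur15}, Section 4). We call
an algorithm {\em transitive} if it is an orbit of a subgroup of
$\Gamma^0(t_n)$.

The most important subgroups are the diagonal ones. Let
$G\leq GL_n(K)$. For $g\in G$ and $x\in M_n$ we write
$g(x)=gxg^{-1}$, and we let $g$ act on tensors as $T(g,g,g)$. We
then say that $G$ acts {\em by conjugation}.

{\bf Example.} The usual algorithm, of length $n^3$, is transitive.
Under their full automorphism groups, the algorithms of Strassen,
Hopcroft and Laderman have two, three and five orbits, respectively
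\cite{Bur14,Bur15}. No Kronecker power of the Strassen algorithm is
transitive, because its terms involve matrices of different ranks.

\subsection{Motivation, the aim of the work, and the results}
\label{subs:results}

The search by symmetry was also proposed by Chiantini, Ikenmeyer,
Landsberg and Ottaviani \cite{CILO} and by Grochow and Moore
\cite{GM16}. For small matrices it has produced new algorithms
\cite{BILR,MP}, as well as proofs that certain groups do not occur
\cite{Bur22}.

The work closest to ours is \cite{GM16}. It writes the Strassen
algorithm in the form
\begin{equation} \label{f:GM}
t_n=1\ot1\ot1+\sum_{g\in G}g(a)\ot g\sigma(a)\ot g\sigma^2(a),
\end{equation}
where $n=2$, the group $G\cong S_3$ is irreducible, $\sigma\in G$
has order 3, and $a$ is a matrix of rank one. It then looks for such
formulae in higher dimensions. The algorithms obtained have length
$n^3-n+1$. In \cite{GM17}, Section 4, it is observed that this
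construction cannot directly improve the exponent, and the existence
of other families of highly symmetric algorithms is left open. We do
not know of any earlier transitive algorithm of length less
than~$n^3$.

Our aim is to find out what exponent one orbit can give. The main
result is the following.

\begin{theorem} \label{th:conj}
Let $\omega$ be the exponent in characteristic $0$, and let
$\eps>0$. For infinitely many $n$ there exist a finite absolutely
irreducible group $G\leq GL_n(\bbQ)$ with $|G|\leq n^{\omega+\eps}$
and matrices $a,b,c\in M_n(\bbQ)$ such that
\begin{equation} \label{f:main}
t_n=\sum_{g\in G}g(a)\ot g(b)\ot g(c).
\end{equation}
\end{theorem}

In computational form, (\ref{f:main}) says that
$$ XY=\sum_{g\in G}\Tr(g(b)X)\,\Tr(g(a)Y)\,g(c) $$
for all $X,Y\in M_n$. By (\ref{f:omega}), any such formula forces
$|G|\geq n^\omega$. So in characteristic $0$
$$ \omega=\inf\frac{\log|G|}{\log n}\,, $$
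the infimum being over all $n\geq2$ and all finite absolutely
irreducible groups of degree $n$ that admit a formula
(\ref{f:main}). An absolutely irreducible group spans $M_n$, so it
always has order at least $n^2$. Hence $\omega=2$ if and only if
groups admitting (\ref{f:main}) approach this bound on the
logarithmic scale.

The three matrices can be replaced by one.

\begin{theorem} \label{th:one}
The groups in Theorem~\ref{th:conj} can be chosen to have the
following two properties.

1) There is an element $\sigma\in G$ of order $3$ such that, for
each $\theta\in\{0,1\}$, some matrix $a\in M_n(\bbR)$ satisfies
$$ t_n=\theta\cdot1\ot1\ot1+\sum_{g\in G}g(a)\ot g\sigma(a)\ot
g\sigma^2(a). $$

2) Some matrix $b\in M_n(\bbC)$ satisfies
$\Tr(X^3)=\sum_{g\in G}\Tr(g(b)X)^3$ for all $X\in M_n(\bbC)$.
\end{theorem}

Statement 1) shows that formulae (\ref{f:GM}) attain $\omega$, once
the rank of $a$ is left unrestricted. Statement 2) concerns the
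cubic form $\Tr(X^3)$, whose decompositions into cubes are known to
govern $\omega$ \cite{CHILO}.

If the group need not act by conjugation, we can treat every field
and every size.

\begin{theorem} \label{th:all}
Let $K$ be any field, and let $\omega$ be its exponent. For every
$n$ there is an algorithm for $t_n$ over $K$ which is an orbit of a
finite subgroup of $\Gamma^0(t_n)$ of order $n^{\omega+o(1)}$, as
$n\to\infty$. Consequently, the least length of a transitive
algorithm is $n^{\omega+o(1)}$.
\end{theorem}

The groups in these theorems involve large symmetric groups. Our
last result indicates what can be done with the simplest groups.

\begin{prop} \label{pr:abel}
Let $K=\bbC$.

1) An algorithm which is an orbit of a cyclic subgroup of
$\Gamma^0(t_n)$ has length at least $n^3$.

2) For infinitely many $n$ some orbit of an abelian subgroup of
$\Gamma^0(t_n)$ is an algorithm of length at most
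$n^{4\omega/(\omega+1)+o(1)}$. Here $4\omega/(\omega+1)<3$.
\end{prop}

\subsection{Some further remarks}
\label{subs:remarks}

{\bf Remark 1.} Our constructions start from an arbitrary algorithm.
Therefore every upper bound for $\omega$, for instance the recent
bound $\omega\leq9/4$ over $\bbC$ \cite{OAI,Li}, carries over to
transitive algorithms. The results are asymptotic, and the matrices
involved are enormous. They do not say that an exactly optimal
algorithm of a given size has symmetries, nor that a group chosen in
advance will work.

{\bf Remark 2.} The matrix $a$ in Theorem~\ref{th:one} cannot have
small rank. Regard a tensor as a matrix, placing the coefficient of
$e_{ij}\ot e_{j'k}\ot e_{k'i'}$ in row $(i,j',k)$ and column
$(j,k',i')$. Then $t_n$ has rank $n^3$, while $x\ot y\ot z$ has rank
at most $\rk(x)$. So (\ref{f:GM}) implies $|G|\,\rk(a)\geq n^3-n$.
Thus the length $n^3-n+1$ in \cite{GM16} is forced by the condition
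$\rk(a)=1$, and not by the symmetry.

{\bf Remark 3.} We use several known ideas. It is standard that
$S_k$ has few orbits on the terms of a $k$-th Kronecker power; see,
for example, \cite{KM}. That averaging over three copies of an
irreducible group gives a multiple of $t_n$ is noted in \cite{GM16}.
Products in which some index occurs only once are cancelled by
averaging in \cite{GM17}, and cancellation of unwanted products by
signs is familiar from trilinear aggregation \cite{Pan}. The two
parts of Proposition~\ref{pr:abel} adapt, respectively, the argument
of Cohn and Umans on abelian groups \cite{CU} and the use of
progression-free sets by Coppersmith and Winograd \cite{CW}. What is
new is the merging of many orbits into one at negligible cost.

{\bf Structure of the work.} Section~\ref{sec:prel} collects simple
facts on orbits. In Section~\ref{sec:local} we decompose the
multiplication tensor of an irreducible module of $S_k$ into few
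orbits, and attach labels to them. In Section~\ref{sec:wreath} the
labels are used to merge all orbits in a wreath product, which
proves Theorems \ref{th:conj} and~\ref{th:one}.
Sections~\ref{sec:all} and~\ref{sec:abel} depend only on
Section~\ref{sec:prel}; they contain the proofs of
Theorem~\ref{th:all} and Proposition~\ref{pr:abel}.

\section{Orbits and Kronecker powers}
\label{sec:prel}

Let a finite group $G$, of order invertible in $K$, act linearly on
a space. We put $\Av_G(u)=|G|^{-1}\sum_{g\in G}gu$. Note that
$\Av_G(gu)=\Av_G(u)$, and that $\Av_G(u)=0$ if $\Av_H(u)=0$ for some
subgroup $H$.

In the sum (\ref{f:main}) some terms may coincide. The next lemma
shows that this is harmless, in any characteristic.

\begin{lemma} \label{l:orbit}
Let a finite group $G$ act by elements of $\Gamma^0(t_n)$. Let $u$
be a decomposable tensor fixed by a subgroup $P$, and suppose that
$\sum_{g\in G/P}gu=\lambda t_n$ with $\lambda\ne0$. Then the
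$G$-orbit of a multiple of $u$ is an algorithm for $t_n$.
\end{lemma}
{\em Proof.} Let $H\geq P$ be the stabilizer of $u$. The given sum
is $|H:P|$ times the sum of the orbit of $u$. So $|H:P|\ne0$ in $K$,
and we take $\lambda^{-1}|H:P|\,u$. \eoproof

Let $K^n=U\oplus U'$. The {\em compression} of a matrix to $U$ is
its diagonal block in $\End(U)$.

\begin{lemma} \label{l:compr}
Compression of the three factors takes $t_n$ to $t_{\dim U}$. It
commutes with $T(A,B,C)$ if $A$, $B$ and $C$ preserve both $U$
and~$U'$.
\end{lemma}
{\em Proof.} Since $t_n$ is invariant under conjugation, we may
assume that $U$ and $U'$ are coordinate subspaces. Then both
statements are clear. \eoproof

We write $\kr$ for the Kronecker product of matrices, and extend it
to tensors by
$$ (x\ot y\ot z)\kr(x'\ot y'\ot z')
=(x\kr x')\ot(y\kr y')\ot(z\kr z'). $$
Then $t_m\kr t_n=t_{mn}$.

Let $t_d=\sum_{i=1}^ra_i\ot b_i\ot c_i$. For a word $w\in[r]^k$ put
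$a_w=a_{w_1}\kr\ldots\kr a_{w_k}$, and define $b_w$, $c_w$ likewise.
The group $S_k$ permutes the factors of $(K^d)^{\ot k}$ and the
positions of words. For $g\in S_k$ we have
\begin{equation} \label{f:power}
t_{d^k}=\sum_{w\in[r]^k}a_w\ot b_w\ot c_w\,,\qquad
g(a_w)=a_{gw},\ \ g(b_w)=b_{gw},\ \ g(c_w)=c_{gw}\,.
\end{equation}
If $j\leq k$, the number of orbits of $S_k$ on $[j]^k$ is
\begin{equation} \label{f:types}
\binom{k+j-1}{k}\leq4^k.
\end{equation}

We shall take $d$ large, $r=\rk(t_d)$, and $k$ not much larger than
$r$. Then $k!$ is about $(d^k)^\omega$, whereas $4^k=(d^k)^{o(1)}$.
So the group already has the right order, and we can afford to pay
any fixed power of the number of orbits for merging them.

\section{A decomposition for the symmetric group}
\label{sec:local}

In this section and the next one $K=\bbQ$, $d\geq5$, $r=\rk(t_d)$,
and $k=840r$. The symbol $\Av$ without a subscript means
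$\Av_{S_k}$. For $Y\subseteq[k]$ we denote by $\Sym(Y)$ the group of
permutations fixing all points outside $Y$.

\subsection{An irreducible module}

\begin{lemma} \label{l:irred}
There is an absolutely irreducible $\bbQ S_k$-module $U$ of
dimension $n_0\geq(d/4)^k$ with the following property. The tensor
$t_{n_0}$ is a sum of at most $4^k$ tensors $\Av(a\ot b\ot c)$, in
each of which $a,b,c\in\End(U)$ are all fixed by $\Sym(Y)$, for some
set $Y$ of $840$ points depending on the summand.
\end{lemma}
{\em Proof.} The endomorphism algebra of the $S_k$-module
$(\bbQ^d)^{\ot k}$ has dimension equal to the number of orbits on
$[d^2]^k$. As $d^2\leq r\leq k$, this is at most $4^k$. So the
module is a direct sum of at most $4^k$ irreducible modules. Let $U$
be the largest one. It is absolutely irreducible, since $\bbQ$ is a
splitting field for $S_k$.

Collect the terms of (\ref{f:power}) by the orbits of words. This
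gives at most $4^k$ multiples of tensors $\Av(a_w\ot b_w\ot c_w)$.
Some letter occupies $840$ positions of $w$; let $Y$ be the set of
these positions. It remains to compress to $U$. \eoproof

Put $M=\End(U)$, and let $M^\circ$ be the subspace of matrices with
trace zero. Then $M=\bbQ\cdot1\oplus M^\circ$. By Schur's lemma,
$M^\circ$ contains no nonzero invariant of $S_k$.

\subsection{Zones}

Fix a set $Z\subseteq[k]$ of $840$ points. Divide it into ten {\em
districts} $D_1,\ldots,D_{10}$, and each district into $14$ {\em
zones} of six points. Let $Z_1,\ldots,Z_{14}$ be the zones of $D_1$.
(The other districts are needed only for Theorem~\ref{th:one}.)

For $D\subseteq Z$ we say that $x\in M$ {\em lives in} $D$ if $x$ is
fixed by $\Sym(Z\setminus D)$ and $\Av_{\Sym(D)}(x)=0$. Such
matrices form a subspace of $M^\circ$, which increases with $D$. If
$x$ lives in $D$ and $g\in\Sym(Z)$, then $g(x)$ lives in $gD$.

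\begin{lemma} \label{l:alone}
Suppose that one of the matrices $x_1,x_2,x_3$ lives in $D$, and
each of the other two equals $1$ or lives in a set disjoint from
$D$. Then $\Av(x_1\ot x_2\ot x_3)=0$.
\end{lemma}
{\em Proof.} The group $\Sym(D)$ fixes the other two matrices. So
already the average over $\Sym(D)$ is zero. \eoproof

Put $s=4^kk^6$ and $z=1\ot1\ot1$.

\begin{prop} \label{pr:local}
There is a decomposition
$$ n_0^2\,t_{n_0}=z+q_0+q_1+q_2+q_3\,,\qquad
q_\ka=\sum_{i=1}^sp_{\ka i}\,,\qquad
p_{\ka i}=\Av(x_{\ka i1}\ot x_{\ka i2}\ot x_{\ka i3}), $$
where $x_{\ka i\nu}=1$ if $\nu=\ka$, and $x_{\ka i\nu}$ lives in
$Z_1$ if $\nu\ne\ka$.
\end{prop}
{\em Proof.} In each summand of Lemma~\ref{l:irred} split $a$, $b$
and $c$ into scalar and traceless parts, and expand. All these parts
are fixed by $\Sym(Y)$. The terms with exactly one traceless factor
have average zero. The terms with no traceless factor add up to a
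multiple of $z$. Applying $\Tr\ot\Tr\ot\Tr$, which takes $t_{n_0}$
to $n_0$ and $z$ to $n_0^3$, we see that this multiple is
$n_0^{-2}z$.

Multiply by $n_0^2$. Let $q_0$ be the sum of the terms with three
traceless factors. For $\ka=1,2,3$ let $q_\ka$ be the sum of the
terms in which only the $\ka$-th factor is scalar; we may assume
that this factor is $1$. Each $q_\ka$ has at most $4^k$ terms.

Consider the central element $\Delta=\sum_\tau(1-\tau)$ of
$\bbQ S_k$, where $\tau$ runs over the transpositions. For an
invariant positive definite form on $M^\circ$ we have
$(\Delta x,x)=\frac12\sum_\tau|x-\tau(x)|^2$. Hence $\Delta$ is
invertible on $M^\circ$. Write each traceless factor $x$ as
$$ x=\sum_\tau(1-\tau)\Delta^{-1}x. $$
The matrix $\Delta^{-1}x$ is fixed by $\Sym(Y)$. So the summand
$(1-\tau)\Delta^{-1}x$ is fixed by all permutations of $Y$ disjoint
from $\tau$. Its average over any subgroup containing $\tau$ is
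zero.

After expansion, $q_\ka$ has at most $s$ terms, and each term
involves at most three transpositions. For a given term choose a set
$Z'$ of six points containing all points moved by them. The
traceless factors of this term are fixed by $\Sym(Y\setminus Z')$
and have average zero over $\Sym(Z')$. Since
$|Y\setminus Z'|\geq834=|Z\setminus Z_1|$, there is $g\in S_k$ with
$gZ'=Z_1$ and $g(Y\setminus Z')\supseteq Z\setminus Z_1$. Applying
$g$ to the three factors does not change the average, and makes the
traceless factors live in $Z_1$. Finally, add zero terms to get
exactly $s$ terms. \eoproof

\subsection{Labels}

We call $\ka\in\{0,1,2,3\}$ a {\em kind}, $i\in[s]$ a {\em colour},
and $\beta\in\{0,1\}$ a {\em mark}. A pair $(\ka,\beta)$ is a {\em
label}. Distribute the zones $Z_1,\ldots,Z_{14}$ among the labels:
one zone to each of the six labels with $\ka\ne0$, and four zones to
each of the two labels with $\ka=0$. For each $j\leq14$ fix
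$\gamma_j\in\Sym(Z)$ with $\gamma_jZ_1=Z_j$.

For $\nu\in\{1,2,3\}$ and $\ka\ne\nu$ we define a matrix
$y_\nu(\ka,i,\beta)$, which is said to {\em carry} the label
$(\ka,\beta)$. If $\ka\ne0$ and $Z_j$ is the zone of $(\ka,\beta)$,
put
$$ y_\nu(\ka,i,\beta)=\gamma_j(x_{\ka i\nu}). $$
If $Z_{j_1},\ldots,Z_{j_4}$ are the zones of $(0,\beta)$, put
$$ y_\nu(0,i,\beta)=\sum_{l=1}^4\eta_{\nu l}\,
\gamma_{j_l}(x_{0i\nu}), $$
where
$$ \eta_1=(1,1,-1,-1),\quad \eta_2=(1,-1,1,-1),\quad
\eta_3=\tfrac14(1,-1,-1,1). $$
These three vectors are pairwise orthogonal, and
$\sum_l\eta_{1l}\eta_{2l}\eta_{3l}=1$. In all cases
$y_\nu(\ka,i,\beta)$ lives in the union of the zones of its label.
The matrix $1$ carries no label.

\begin{lemma} \label{l:labels}
For $\nu=1,2,3$ let $y_\nu$ be either $1$ or one of the matrices
$y_\nu(\ka,i,\beta)$. Then $\Av(y_1\ot y_2\ot y_3)=0$, except
possibly in the following two cases.

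(a) All $y_\nu$ equal $1$. Then the average is $z$.

(b) There is a label $(\ka,\beta)$ carried by all $y_\nu$ with
$\nu\ne\ka$, and $y_\ka=1$ if $\ka\ne0$. If in addition the labelled
matrices have the same colour $i$, then the average is $p_{\ka i}$.
\end{lemma}
{\em Proof.} Assume that (a) does not hold. If some label is carried
exactly once, the average is zero by Lemma~\ref{l:alone}. Otherwise
only one label $(\ka,\beta)$ is present, and it is carried at least
twice.

Let $\ka\ne0$. The matrix $y_\ka$ cannot carry this label, so we are
in case (b). For equal colours, $y_1\ot y_2\ot y_3$ is the image of
$x_{\ka i1}\ot x_{\ka i2}\ot x_{\ka i3}$ under some $\gamma_j$, so
its average is $p_{\ka i}$.

Let $\ka=0$, and expand the sums over $l$. By Lemma~\ref{l:alone},
only the terms with equal indices $l$ survive. Apart from the
coefficients $\eta$, their averages do not depend on $l$. If just
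two matrices $y_\nu$, $y_{\nu'}$ carry the label, the total
coefficient is $\sum_l\eta_{\nu l}\eta_{\nu'l}=0$, whatever the
colours are. If all three carry it, the total coefficient is $1$,
which gives $p_{0i}$ for equal colours. \eoproof

Thus averaging checks that the labels agree. It does not check the
colours, of which there are too many. In the next section we use
many copies of $U$, and arrange that the labels determine the
colours.

\section{Algorithms for the wreath product}
\label{sec:wreath}

\subsection{The group}

Put
$$ L=4s,\qquad N=5s(L+4),\qquad n=n_0^N,\qquad G=S_k\wr S_N\,. $$
The group $G$ acts on $U^{\ot N}$: the base group $S_k^N$ acts
factor by factor, and $S_N$ permutes the factors. This module is
absolutely irreducible, since it is so for the base group.

The action is faithful. Indeed, $U$ is faithful because $n_0>1$ and
$k\geq5$. As $S_k$ has trivial centre, the base group acts
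faithfully. So the kernel centralizes the base group, and is
therefore trivial. We regard $G$ as a subgroup of $GL_n(\bbQ)$.

We have $|G|\leq(k^kN)^N$, $n\geq(d/4)^{kN}$, and $\log N=O(k)$.
Therefore, by (\ref{f:omega}),
\begin{equation} \label{f:order}
\frac{\log|G|}{\log n}\leq\frac{\log r+O(1)}{\log d-\log4}
\longrightarrow\omega\qquad(d\to\infty).
\end{equation}

For tensors $w_1,\ldots,w_N\in M\ot M\ot M$ denote by
$w_1w_2\cdots w_N$ the average of $w_1\kr\ldots\kr w_N$ over $S_N$.
This product is multilinear and symmetric, so we can compute with it
as with commuting variables. Clearly,
\begin{equation} \label{f:avG}
\Av_G(w_1\kr\ldots\kr w_N)=\Av(w_1)\cdots\Av(w_N).
\end{equation}
Moreover, Proposition~\ref{pr:local} gives
\begin{equation} \label{f:target}
n^2t_n=(z+q_0+q_1+q_2+q_3)^N.
\end{equation}

\subsection{Records}

A {\em record} $\rho$ consists of a set $S\subseteq[N]$, called its
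{\em support}, together with a colour $i(l)$ and a mark $\beta(l)$
for each $l\in S$. Its {\em size} is $m=|S|$. Its {\em content} is
$(\mu_1,\ldots,\mu_s)$, where $\mu_i$ is the number of points of
colour $i$. Put $\pi(\rho)=m!/(\mu_1!\cdots\mu_s!)$.

There are $\binom{m+s-1}{m}$ contents of size $m$. If $m\leq L$,
this number is at most $\binom{5s}{m}$. If $m>L$, then
$$ \binom{m+s-1}{m}\leq\binom{m+s}{s}\leq
\bigl(e(1+m/s)\bigr)^s\leq2^m, $$
because $e(1+x)\leq2^x$ for $x\geq4$. So a small content can be
encoded by the support, and a large one by the marks.

Divide $[N]$ into $L+4$ sets of $5s$ points, called {\em homes}.
Give one home to each of the kinds $0$, $1$, $2$. Give the other
homes to kind $3$, and number them $0,1,\ldots,L$. For each kind
$\ka$ choose a family $R_\ka$ consisting of the following records.
\begin{itemize}
\item The empty record.
\item {\em Short} records. For each home of kind $\ka$ and each
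content of size $1\leq m\leq L$, take one record with this content,
supported in this home, with all marks $0$. Different contents get
different supports.
\item {\em Long} records. For each $S\subseteq[N]$ with $|S|>L$ and
each content of size $|S|$, take one record with this content and
support $S$. For a given $S$, different contents get different
sequences of marks.
\end{itemize}
The estimates above show that this is possible. By construction,
\begin{quote}
($\ast$) {\em a record in $R_\ka$ is determined by its support and
its marks.}
\end{quote}

For $\rho_\ka\in R_\ka$ let $m_\ka$ be its size. Put
$\ov m_\ka=m_\ka$ if $\rho_\ka$ is short, and $\ov m_\ka=0$
otherwise. Let $j(\rho_3)$ be the number of the home of $\rho_3$ if
$\rho_3$ is short, and $j(\rho_3)=0$ otherwise. Define three
functions, of which $f_\nu$ does not depend on $\rho_\nu$:
\begin{align*}
f_1(\rho_0,\rho_2,\rho_3)&=\pi(\rho_3)
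\binom{N-\ov m_0-j(\rho_3)-\ov m_2}{\ov m_3},\\
f_2(\rho_0,\rho_1,\rho_3)&=\begin{cases}
0,&\text{if $\rho_3$ is short and $j(\rho_3)\ne\ov m_1$,}\\
1,&\text{otherwise,}\end{cases}\\
f_3(\rho_0,\rho_1,\rho_2)&=
\frac{\pi(\rho_0)\pi(\rho_1)\pi(\rho_2)\,N!}
{\ov m_0!\,\ov m_1!\,\ov m_2!\,(N-\ov m_0-\ov m_1-\ov m_2)!}\,.
\end{align*}
(The many homes of kind $3$ serve only to make the number $\ov m_1$
available to $f_1$.) Put $\ov m=\ov m_0+\ldots+\ov m_3$. Whenever
$f_2=1$, we have
\begin{equation} \label{f:weight}
f_1f_2f_3=\frac{N!}{(N-\ov m)!}\prod_{\ka=0}^3
\frac{\pi(\rho_\ka)}{\ov m_\ka!}\,.
\end{equation}

\subsection{Proof of Theorem~\ref{th:conj}}

Fix $\nu\in\{1,2,3\}$. Let $(\rho_\ka)_{\ka\ne\nu}$ be a triple of
records $\rho_\ka\in R_\ka$ with pairwise disjoint supports. We
associate with it a Kronecker product of $N$ matrices. Its $l$-th
factor is $y_\nu(\ka,i(l),\beta(l))$ if $l$ belongs to the support
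of $\rho_\ka$, with colour $i(l)$ and mark $\beta(l)$. All other
factors are $1$. Let $u_\nu\in M_n(\bbQ)$ be the sum of these
products over all such triples, taken with the coefficients $f_\nu$.

\begin{prop} \label{pr:merge}
We have $\Av_G(u_1\ot u_2\ot u_3)=n^2t_n$.
\end{prop}
{\em Proof.} Expand the left-hand side. A term is given by three
triples of records, one for each $\nu$. By (\ref{f:avG}), the term
vanishes unless case (a) or (b) of Lemma~\ref{l:labels} holds at
each of the $N$ positions. If so, then for each $\ka$ the records of
kind $\ka$ in the different triples have the same support and the
same marks. By ($\ast$) they coincide, and in particular their
colours agree.

So the three triples come from one quadruple
$(\rho_0,\rho_1,\rho_2,\rho_3)$. Any two of its records occur
together in some triple, hence the four supports are pairwise
disjoint. Conversely, by Lemma~\ref{l:labels} each quadruple with
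disjoint supports contributes
$$ f_1f_2f_3\cdot z^{N-m}\prod_{\ka=0}^3p(\rho_\ka). $$
Here $m=m_0+\ldots+m_3$, and $p(\rho_\ka)=\prod_ip_{\ka i}^{\mu_i}$
for a record of content $(\mu_i)$.

Fix the sizes $m_0,\ldots,m_3$ with $m\leq N$, and add up the
contributions with $f_2=1$. The home of every short record is now
determined, and the short supports are automatically disjoint. For
any choice of the short records, the supports of the long ones can
be chosen in
$$ \frac{(N-\ov m)!}{(N-m)!\,\prod_{\ka:\,m_\ka>L}m_\ka!} $$
ways. Every content of size $m_\ka$ occurs exactly once in a given
home (for short records), or on a given support (for long ones). By
the multinomial theorem, the sum of $\pi(\rho_\ka)p(\rho_\ka)$ over
the contents is $q_\ka^{m_\ka}$. Using (\ref{f:weight}), we find
that the total contribution is
$$ \frac{N!}{(N-m)!\,m_0!\,m_1!\,m_2!\,m_3!}\ z^{N-m}
q_0^{m_0}q_1^{m_1}q_2^{m_2}q_3^{m_3}. $$
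The sum of these expressions over all sizes is the right-hand side
of (\ref{f:target}). \eoproof

Now (\ref{f:main}) holds with $a=u_1/(n^2|G|)$, $b=u_2$, $c=u_3$. By
(\ref{f:order}), $|G|\leq n^{\omega+\eps}$ for all large $d$, and
$n\to\infty$ as $d\to\infty$.

{\em This proves Theorem~\ref{th:conj}.}

\subsection{Proof of Theorem~\ref{th:one}}

Extend the scalars to $\bbC$. For $D\subseteq Z$, say that a matrix
in $M_n$ lives in $D$ if it is fixed by $\Sym(Z\setminus D)^N$ and
has average zero over $\Sym(D)^N$. Lemma~\ref{l:alone} holds for
such matrices and for $\Av_G$, with the same proof. We embed
$\Sym(Z)$ diagonally in the base group of $G$.

Put $v_\nu=u_\nu-1$. The triple of empty records contributes exactly
$1$ to $u_\nu$. In every other summand each Kronecker factor equals
$1$ or lives in $D_1$, and at least one lives in $D_1$. So $v_\nu$
lives in $D_1$; in particular, it has trace zero.

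1) From now on $z=1\ot1\ot1$ is formed from $n\times n$ matrices.
Write $n^2t_n=z+Q_0+Q_1+Q_2+Q_3$, where $Q_0$ is the component that
is traceless in all factors, and $Q_\ka$ is the component that is
scalar in the $\ka$-th factor only. The tensor $t_n$ is invariant
under cyclic shifts of the factors. So
Proposition~\ref{pr:merge} gives, for each cyclic shift $(i,j,l)$ of
$(1,2,3)$,
\begin{align*}
\Av_G(v_i\ot v_j\ot v_l)&=Q_0, & \Av_G(1\ot v_j\ot v_l)&=Q_1,\\
\Av_G(v_i\ot1\ot v_l)&=Q_2, & \Av_G(v_i\ot v_j\ot1)&=Q_3.
\end{align*}

Let $\sigma\in\Sym(Z)$ be an element of order 3 that permutes
$D_1,D_2,D_3$ cyclically. For real $\lambda_0,\ldots,\lambda_3$ put
$$ a=\lambda_0\cdot1+\lambda_1v_1+\lambda_2\sigma^2(v_2)
+\lambda_3\sigma(v_3). $$
The summands of the triple $(a,\sigma(a),\sigma^2(a))$ that live in
$D_1$, $D_2$, $D_3$ are, respectively,
$$ (\lambda_1v_1,\lambda_2v_2,\lambda_3v_3),\quad
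\sigma(\lambda_3v_3,\lambda_1v_1,\lambda_2v_2),\quad
\sigma^2(\lambda_2v_2,\lambda_3v_3,\lambda_1v_1). $$
A product in which some district occurs exactly once has average
zero. Hence $\Av_G(a\ot\sigma(a)\ot\sigma^2(a))$ equals
$$ \lambda_0^3z+\lambda_0(\lambda_1\lambda_2+\lambda_2\lambda_3
+\lambda_3\lambda_1)(Q_1+Q_2+Q_3)
+3\lambda_1\lambda_2\lambda_3Q_0\,. $$
We want this to be $t_n-\theta z$. Take
$\lambda_0=(n^{-2}-\theta)^{1/3}\ne0$ and $\lambda_3=-1$. The two
remaining conditions prescribe
$\lambda_1\lambda_2=-1/(3n^2)$ and a real value of
$\lambda_1+\lambda_2$. As the product is negative, they have a real
solution. It remains to multiply $a$ by $|G|^{-1/3}$.

2) Fix $X\in M_n(\bbC)$. For a polynomial $F(\xi_1,\xi_2,\xi_3)$ let
$E[F]$ be the average, over $g\in G$, of the value of $F$ at
$\xi_\nu=\Tr(g(v_\nu)X)$. Apply the functional $x\mapsto\Tr(xX)$ to
each of the three factors in Proposition~\ref{pr:merge}. This gives
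$$ n^2\Tr(X^3)=(\Tr X)^3+\Tr X\cdot
E[\xi_1\xi_2+\xi_2\xi_3+\xi_3\xi_1]+E[\xi_1\xi_2\xi_3]. $$

There are complex linear forms $\ell_1,\ldots,\ell_{10}$ such that
$$ \sum_j\ell_j^3=\xi_1\xi_2\xi_3,\qquad
3\sum_j\ell_j^2=\xi_1\xi_2+\xi_2\xi_3+\xi_3\xi_1\,. $$
Indeed, suitable multiples of the four forms $\xi_1\pm\xi_2\pm\xi_3$
satisfy the first equation. Any quadratic form in three variables is
a sum of three squares. So three pairs of opposite forms correct the
second equation, and they do not affect the first.

Choose $g_j\in\Sym(Z)$ with $g_jD_1=D_j$, and put
$b=1+\sum_jg_j(\ell_j(v_1,v_2,v_3))$. By Lemma~\ref{l:alone} again,
the average of $\Tr(g(b)X)^3$ over $G$ is
$$ (\Tr X)^3+3\Tr X\cdot\sum_jE[\ell_j^2]+\sum_jE[\ell_j^3]
=n^2\Tr(X^3). $$
The matrix $b$ does not depend on $X$, so a multiple of it has the
required property. \eoproof

\section{Arbitrary fields and arbitrary sizes}
\label{sec:all}

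In this section $K$ is any field, and $p\geq0$ is its
characteristic. We merge orbits with the help of an additional
Kronecker factor of size $2^{O(k)}$. The main difficulty is that for
$p>0$ we cannot average over $S_k$. We sum over the cosets of a
Sylow subgroup instead, so the tensor to be constructed must be
fixed by this subgroup.

Let $P$ be a Sylow $p$-subgroup of $S_k$, with $P=1$ if $p=0$. The
stabilizer of $w$ in $P$ is denoted by $P_w$.

\subsection{Three lemmas}

\begin{lemma} \label{l:three}
For each word $w$ of length $k$, over any alphabet, there is a word
$w'\in[3]^k$ with $P_{w'}=P_w$.
\end{lemma}
{\em Proof.} We may assume that $p>0$. The group $P$ is a direct
product of groups $W_e$ acting on disjoint sets of $p^e$ points,
where $W_0=1$ and $W_e=W_{e-1}\wr Z_p$. So it is enough to prove the
following by induction on $e$: for each word $w$ of length $p^e$
there are three words over $[3]$, lying in different $W_e$-orbits,
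with the same stabilizer in $W_e$ as $w$. We call them {\em
substitutes} of $w$. For $e=0$ take the three letters.

Let $e>0$, and cut $w$ into blocks $w_1,\ldots,w_p$ of length
$p^{e-1}$. Suppose first that all blocks lie in one $W_{e-1}$-orbit.
The claim depends only on the $W_e$-orbit of $w$, so we may assume
that the blocks are equal. Then the words $(v,\ldots,v)$, where $v$
is a substitute of $w_1$, are substitutes of $w$.

Now suppose that the blocks do not all lie in one orbit. An element
of $W_e$ outside the base group permutes the blocks transitively,
since $p$ is prime, and so it cannot fix such a word. Thus the
stabilizer of $w$ is the product of the stabilizers of its blocks.
Replace each block by one of its three substitutes. The $3^p$ words
obtained give pairwise different sequences of $W_{e-1}$-orbits. At
most three of these sequences are constant, and the other words have
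the same stabilizer as $w$. Two of them lie in one $W_e$-orbit only
if their sequences differ by a cyclic shift. So they represent at
least $(3^p-3)/p\geq3$ orbits. \eoproof

\begin{lemma} \label{l:small}
For each prime $c\ne p$ there is a finite absolutely irreducible
group $F(c)\leq GL_c(K)$ whose order is invertible in $K$.
\end{lemma}
{\em Proof.} If $p\ne2$, take the group of order $2^cc$ generated by
the diagonal matrices with entries $\pm1$ and the cyclic shift. It
clearly spans $M_c$. If $p=2$, take the group of order $(2^c-1)c$
generated by the multiplications and the Frobenius map of
$\bbF_{2^c}\cong\bbF_2^c$. It spans $M_c$, because distinct field
automorphisms are linearly independent. \eoproof

\begin{lemma} \label{l:sizes}
Let $d\leq k$ and $h=4^k+k^2$. Let $S_k$ act on $I=[d]^k\times[h]$
through the first factor. Then for each integer $0\leq y\leq d^k$
the set $I$ has an invariant subset of size $y$.
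\end{lemma}
{\em Proof.} It suffices to write $y$ as a sum of at most $h$ sizes
of orbits on $[d]^k$, with repetitions allowed. Pass from a constant
word to a word in a largest orbit, rewriting one position at a time.
The orbit sizes $o_0,\ldots,o_k$ along the way are multinomial
coefficients. They satisfy $o_0=1$ and $o_{i+1}\leq ko_i$, and
$o_k\geq d^k/4^k$ by (\ref{f:types}). Divide $y$ by $o_k$, the
remainder by $o_{k-1}$, and so on. The first quotient is at most
$4^k$, and each of the other $k$ quotients is less than $k$.
\eoproof

\subsection{Proof of Theorem~\ref{th:all}}

For small $n$ take the usual algorithm, which is an orbit of
$Z_n^3$. For large $n$ let $d$ be the greatest integer with
$d^{\,\rk(t_d)}\leq n$. Put $r=\rk(t_d)$ and
$k=\lceil\log_dn\rceil$. Then $d\to\infty$,
$r\leq k\leq2\,\rk(t_{d+1})=d^{\omega+o(1)}$, and
$n\leq d^k\leq dn=n^{1+o(1)}$. Therefore
\begin{equation} \label{f:sizes}
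k!\leq n^{\omega+o(1)},\qquad 2^{O(k)}=n^{o(1)}.
\end{equation}

We write $t_I$ for the multiplication tensor of matrices with rows
and columns indexed by a set $I$. Let $h$ and $I$ be as in
Lemma~\ref{l:sizes}. Multiplying (\ref{f:power}) by the usual
algorithm for $t_h$, we get
$$ t_I=\sum_{w\in\Omega}a_w\ot b_w\ot c_w\,,\qquad
\Omega=[r]^k\times[h]^3, $$
where again $g(a_w)=a_{gw}$, $g(b_w)=b_{gw}$, $g(c_w)=c_{gw}$. The
group $S_k$ has at most $4^kh^3$ orbits on $\Omega$. Choose $l=O(k)$
with $4^kh^3\leq3^l$.

\paragraph{Reduction to the Sylow subgroup.}
By Sylow's theorem, each $S_k$-orbit on $\Omega$ contains a point
$w$ for which the index of $P_w$ in the full stabilizer of $w$ is
invertible in $K$. Choose one such point in each orbit, and let
$\Omega_0$ be the union of their $P$-orbits. For $w\in\Omega_0$ let
$\lambda_w\in K$ be the inverse of this index; it is constant on
$P$-orbits. The translates $gPw$, for $g\in S_k/P$, cover each point
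of the orbit $S_kw$ a number of times equal to the index. Hence
\begin{equation} \label{f:transfer}
\sum_{g\in S_k/P}g\Bigl(\sum_{w\in\Omega_0}\lambda_w\,
a_w\ot b_w\ot c_w\Bigr)=t_I\,.
\end{equation}

Let $S_k$ act on words of length $k+l$ through the first $k$
positions. There is an injective map $\varphi:\Omega_0\to[3]^{k+l}$
commuting with $P$. Indeed, send each chosen point $w$ to the word
$w'$ of Lemma~\ref{l:three}, followed by $l$ letters that name the
orbit of $w$. Then extend by the action of $P$.

\paragraph{The additional factor.}
Choose two different primes $c_1,c_2\in\{3,5,7\}$, both different
from $p$. Put $X_i=[c_i]^{k+l}$, $m_i=|X_i|$, and $X=X_1\sqcup X_2$.
The group $F=F(c_1)^{k+l}\times F(c_2)^{k+l}$ acts on
$K^X=K^{X_1}\oplus K^{X_2}$ by Kronecker products, and is normalized
by $S_k$. Its order is $2^{O(k)}$ and is invertible in $K$. The two
summands are absolutely irreducible and not isomorphic. So, by
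Schur's lemma, averaging a matrix over $F$ kills its off-diagonal
blocks, and replaces a diagonal block $x_{ii}$ by the scalar
$\Tr(x_{ii})/m_i$.

Let $\varphi_i(w)$ be the word $\varphi(w)$ regarded as a point of
$X_i$. Let $e_x$ and $e^x$, for $x\in X$, be the unit columns and
rows. For $w\in\Omega_0$ put
$$ v_w=e_{\varphi_1(w)}+e_{\varphi_2(w)},\qquad
v^w=m_1e^{\varphi_1(w)}+m_2e^{\varphi_2(w)},\qquad E_w=v_wv^w. $$
Then the average of $fv_w\ot v^{w'}f^{-1}$ over $f\in F$ is
$\sum_xe_x\ot e^x$ if $w=w'$, and is zero otherwise. Now consider
$$ T(f_1,f_2,f_3)(E_w\ot E_{w'}\ot E_{w''})=
f_1v_wv^wf_2^{-1}\ot f_2v_{w'}v^{w'}f_3^{-1}\ot
f_3v_{w''}v^{w''}f_1^{-1}. $$
Each $f_i$ meets one column and one row. Averaging over $f_1$, $f_2$
and $f_3$ separately, we obtain
\begin{equation} \label{f:tags}
\Av_{F^3}(E_w\ot E_{w'}\ot E_{w''})=\begin{cases}
t_X,&\text{if $w=w'=w''$,}\\ 0,&\text{otherwise.}\end{cases}
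\end{equation}

\paragraph{The orbit.}
The group $G=F^3\rtimes S_k$ acts by elements of
$\Gamma^0(t_{I\times X})$. Namely, $(f_1,f_2,f_3)$ acts as
$T(1\kr f_1,1\kr f_2,1\kr f_3)$, and $S_k$ acts by conjugation,
permuting $I\times X$. Put
$$ u=\Bigl(\sum_{w\in\Omega_0}\lambda_wa_w\kr E_w\Bigr)\ot
\Bigl(\sum_{w\in\Omega_0}b_w\kr E_w\Bigr)\ot
\Bigl(\sum_{w\in\Omega_0}c_w\kr E_w\Bigr). $$
This tensor is fixed by $P$, because $g(E_w)=E_{gw}$ for $g\in P$.
The elements $gf$, with $g\in S_k/P$ and $f\in F^3$, represent the
cosets of $P$ in $G$. So (\ref{f:tags}) and (\ref{f:transfer}) give
$$ \sum_{g\in G/P}gu=|F|^3\,t_I\kr t_X=|F|^3\,t_{I\times X}\,. $$

It remains to adjust the size. The numbers $m_1$ and $m_2$ are
coprime, and $m_1m_2\leq n$ for large $n$, by (\ref{f:sizes}). So
$n=y_1m_1+y_2m_2$ for some integers $0\leq y_i\leq n\leq d^k$. By
Lemma~\ref{l:sizes} there are invariant sets $Y_i\subseteq I$ of
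sizes $y_i$. The set $J=(Y_1\times X_1)\sqcup(Y_2\times X_2)$ has
$n$ points. Both $K^J$ and the complementary coordinate subspace are
invariant under $F$ and $S_k$. Compress $u$ to $K^J$, and apply
Lemmas \ref{l:compr} and~\ref{l:orbit}. We get an algorithm for
$t_n$ which is an orbit of the image of $G$ in $\Gamma^0(t_n)$.

Finally, $|G|=k!\,|F|^3\leq n^{\omega+o(1)}$ by (\ref{f:sizes}). The
length of the algorithm, and hence the order of the image of $G$, is
at least $n^\omega$ by (\ref{f:omega}). \eoproof

\section{Cyclic and abelian groups}
\label{sec:abel}

Here $K=\bbC$, and we prove Proposition~\ref{pr:abel}.

\medskip\noindent
{\em Proof of 1).} Let the algorithm be the orbit of $a\ot b\ot c$
under $g=T(A,B,C)$, and let $r$ be its length. Since $g^r$ fixes
$a\ot b\ot c$, the map $x\mapsto A^rxB^{-r}$ multiplies $a$ by a
scalar. It multiplies all the matrices $A^laB^{-l}$ by the same
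scalar. These are the first factors of an algorithm, so they span
$M_n$. Hence $A^r$ and $B^r$ are scalar, and similarly so is $C^r$.
After rescaling and a change of the three bases, we may assume that
$A$, $B$, $C$ are diagonal, and that their entries $\alpha_i$,
$\beta_j$, $\gamma_k$ are $r$-th roots of unity.

The coefficient of $e_{ij}\ot e_{j'k}\ot e_{k'i'}$ in the sum of the
orbit is $r\,a_{ij}b_{j'k}c_{k'i'}$ if
\begin{equation} \label{f:roots}
\alpha_i\beta_{j'}\gamma_{k'}=\alpha_{i'}\beta_j\gamma_k\,,
\end{equation}
and is zero otherwise. Compare with $t_n$. The case
$(i,j,k)=(i',j',k')$ shows that all entries of $a$, $b$, $c$ are
nonzero. It follows that (\ref{f:roots}) holds in this case only. So
the $n^3$ roots of unity $\alpha_i\beta_j\gamma_k$ are distinct, and
$r\geq n^3$. \eoproof

\noindent
{\em Proof of 2).} Let $t_d=\sum_{i=1}^ra_i\ot b_i\ot c_i$ with
$r=\rk(t_d)$. By Behrend's theorem \cite{Beh}, for some
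$m=r^{1+o(1)}$ there are distinct integers $0<j_1,\ldots,j_r<m/2$
with no three in arithmetic progression. Thus
$j_\alpha+j_\beta\equiv2j_\gamma\pmod m$ only if
$\alpha=\beta=\gamma$.

Index the rows and columns of $m\times m$ matrices by residues
modulo $m$. Let $R$ be the cyclic shift, and let $W$ be the diagonal
matrix with entries $\zeta^j$, where $\zeta$ is a primitive $m$-th
root of unity. Since $RW$ and $WR$ are proportional, the four
transformations
$$ T(1\kr R,1,1),\quad T(1,1\kr R,1),\quad T(1,1,1\kr R),\quad
T(1\kr W^2,1\kr W,1) $$
commute. They define an action of $Z_m^4$ by elements of
$\Gamma^0(t_{dm})$. Put $E_i=e_{j_ij_i}$ and
$$ u=\Bigl(\sum_ia_i\kr E_i\Bigr)\ot\Bigl(\sum_ib_i\kr E_i\Bigr)
\ot\Bigl(\sum_ic_i\kr E_i\Bigr). $$
The fourth generator multiplies the term of $u$ with indices
$\alpha,\beta,\gamma$ by $\zeta^{j_\alpha+j_\beta-2j_\gamma}$. So
summation over its powers leaves only the terms with equal indices.
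Summation over the other three generators turns $E_i\ot E_i\ot E_i$
into $t_m$. Hence the sum of $gu$ over $Z_m^4$ is $m\,t_{dm}$. By
Lemma~\ref{l:orbit} we get an orbit of length at most $m^4$ which is
an algorithm for $n=dm$. As $m=d^{\omega+o(1)}$, we have
$m^4=n^{4\omega/(\omega+1)+o(1)}$. \eoproof

We do not know whether orbits of abelian groups, or of solvable
groups, attain $\omega$. Nor do we know whether
Theorem~\ref{th:conj} holds in positive characteristic.

\end{document}
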